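\documentclass[11pt]{article}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclarePairedDelimiter{\norm}\lVert\rVert
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}

\title{Layer Pruning Learns Shallow Networks That Shallow Training Cannot:\\ An Exponential Hierarchy in the Starting Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Layer pruning trains a deep network in order to obtain a shallow one. We prove that this detour can be necessary. For every fixed $L\ge2$, we give a regression task in dimension $O(d)$ whose labels are computed exactly by a ReLU network with one hidden layer of $O(d)$ neurons. Started from $L$ residual blocks, concurrent training and layer pruning with Bernoulli gates solves the task in polynomial time and ends with a single block. In contrast, no method based on slightly noisy mini-batch gradients of networks with $L-1$ blocks does appreciably better than predicting zero, unless it uses exponentially many samples or exponentially large networks. This holds for every initialization and every optimizer. Thus, the depth needed to find a network is not bounded by any function of the depth needed to represent it. The hierarchy uses a designed initialization that is independent of the target. For two blocks against one, we also obtain the separation from independent centered Gaussian weights, with an input density within a factor $1\pm1/d$ of the standard Gaussian. In both results, the pruned blocks have a negligible effect on the cost at every iteration. They are needed only for the gradient that they pass back to the surviving block.
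\end{abstract}

\section{Introduction}
The layers of a neural network are evaluated one after another, so removing whole layers is a direct way to shorten inference. Guenter and Sideris \cite{GS} do this during training. They multiply each residual block by a Bernoulli variable, charge a fixed price for keeping the block, and learn the Bernoulli parameters together with the weights. They report that the resulting networks can outperform small networks trained from scratch. On CIFAR-100, for example, their ResNet110 pruned to 42 layers is more accurate than their unpruned ResNet56.

This observation concerns the reason for pruning layers at all. If a shallow network is good enough in the end, why not train it from the beginning, perhaps with more width or a better optimizer? Expressive power cannot be the answer, because the final network is shallow. The optimality conditions of \cite{GS} do not give an answer either. They describe which blocks survive, namely those whose removal would raise the cost by at least the price, and leave open what the other blocks were good for.

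\paragraph{Review of existing results on depth and learning:}
The empirical evidence points both ways. Ba and Caruana \cite{BC} found that shallow networks can reach higher accuracy by imitating deep ones than by training on the original labels. Liu et al.\ \cite{Liu} found that, for many structured pruning methods, training the pruned architecture from scratch works as well as pruning.

Theoretical depth separations mostly concern representation. Eldan and Shamir \cite{ES} separated two hidden layers from one with an oscillating radial function, and Telgarsky \cite{Tel} separated widely different depths. Safran \cite{Saf} recently proved an exponential separation between every pair of adjacent depths. Other works show that a deep network can also be trained to fit a target that a shallower one misses \cite{SL,NDL,RWL}. To our knowledge, the superpolynomial lower bounds in this line all come from the inability of the shallower network to approximate the target, so they do not apply when the extra layers can be pruned. Dandi et al.\ \cite{Dan} study gains in sample complexity on hierarchical targets. In the opposite direction, Malach et al.\ \cite{MYSS} give conditions under which a target learned by a deep network must be weakly approximable by a shallow one.

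Some shallow targets are known to be hard to learn from approximate gradients. Periodic functions of one projection of a Gaussian input are the standard example \cite{Song,Sha}, but their hardness affects all architectures alike. Conversely, gradient descent on specially built networks can simulate general learning algorithms \cite{AS,AKMSS}. These simulations do not show that a given depth is necessary.

We use several ideas from earlier work. An input distribution that leaks the target, exploited by one long gradient step and a subsequent convex phase, appears in Daniely and Malach \cite{DM}. Radial oscillations come from \cite{ES}. The idea of making one layer after another affine on nested small cubes is that of \cite{Saf}, and we implement it with additive coupling maps \cite{NICE}. Comparing Gaussian mixtures through their moments is standard \cite{WY}. Allen-Zhu and Li \cite{AL} showed, for deep targets, that later layers can improve the features of earlier ones.

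\paragraph{Overview of the Results}
We take a hard periodic target and add a weak trace of its direction to the input distribution. The trace is multiplied by a rapidly changing sign, which cancels in the gradients of every network that is too shallow. One more block is enough to undo the cancellation. Our contributions are as follows.
\begin{enumerate}
\item From a random initialization with two or more blocks, concurrent training and pruning finds a one-block network that cannot be found efficiently by training one-block networks (Theorem~\ref{thm:radial}). To our knowledge, this is the first superpolynomial separation between pruning layers and training at the final depth.
\item For every $L\ge2$, there is a one-block target for which $L$ starting blocks suffice and $L-1$ are exponentially insufficient (Theorem~\ref{thm:nested}). The hierarchy between adjacent depths therefore persists for learning when there is no difference in what the networks can represent.
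\item The lower bounds cover arbitrary adaptive use of mini-batch losses and gradients. For a batch of size $B$, they need added noise of order $1/B$, while the sampling error has order $1/\sqrt B$.
\item The blocks that make learning possible can be switched off at any iteration with almost no change in the current cost. This change is therefore not a safe measure of their value for later training.
\end{enumerate}
The tasks are constructed for these purposes, the polynomial bounds have large exponents, and we report no simulations.

Section~\ref{sec:problem} defines the networks, tasks and learners. Section~\ref{sec:main} states the theorems and proves the lower bounds. Section~\ref{sec:algorithm} specifies the algorithm, Section~\ref{sec:convergence} proves that it succeeds, and Section~\ref{sec:conclusions} lists what remains open. Two auxiliary lemmas are proved in Appendix~\ref{app}.

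\paragraph{Notation:}
We write $\sigma(r)=\max\{r,0\}$ and $\sigma'(r)=\ind\{r>0\}$, and all gradients are computed by backpropagation with this convention. The norm $\norm{\cdot}$ is Euclidean, also for matrices and tensors. Integers $L\ge2$ and $A\ge1$ are fixed, $\varepsilon=d^{-A}$, and $d$ is sufficiently large. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $L$ and $A$. Finally, $\E_x$ is expectation over $x\sim\mathcal N(0,I_d)$, and $\Av_w$ is the average over uniformly distributed unit vectors $w\in\R^d$.

\section{Problem Formulation}\label{sec:problem}
\subsection{Network Architectures}
We use the residual networks of \cite{GS}. A network with $k\ge1$ blocks pads its input $\tilde x$ with zeros to obtain $z^1$ and computes
\begin{align}\label{eq:net}
z^{l+1}=W_3^lz^l+\xi^l\big(W_2^l\,\sigma(W_1^lz^l+b_1^l)+b_2^l\big),\quad l=1,\dots,k,\qquad \hat y=W^oz^{k+1}+b^o\in\R .
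\end{align}
The vector $\Xi=(\xi^1,\dots,\xi^k)\in\{0,1\}^k$ of gates is called the mask. Taking $W_3^l=0$ gives every feedforward ReLU network with $k$ hidden layers. We collect all weights and biases in $W$. The \emph{size} $\phi$ of the network is the larger of their number and their largest absolute value.

The \emph{cost} of a predictor is $\frac12\E(\hat y-y)^2$. Let $C(W,\Theta)$ be the mean cost when the gates are independent with $\xi^l\sim Bernoulli(\theta^l)$. Per data point, the regression objective of \cite{GS} is
\begin{align}\label{eq:objective}
C(W,\Theta)+\frac\lambda2\norm W^2+c\sum_l\theta^l,\qquad \Theta\in[0,1]^k .
\end{align}
The price $c$ equals $-\log\gamma/N$ in the notation of \cite{GS}. The derivative of \eqref{eq:objective} with respect to $\theta^l$ is $C_1^l-C_0^l+c$, where $C_1^l$ and $C_0^l$ are the mean costs with block $l$ switched on and off.

\subsection{Statistical Modeling}
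Let $K=\lceil\sqrt d\rceil$, and let $\psi_\infty(t)=1-4\operatorname{dist}(Kt,\mathbb Z)$ be the even triangle wave with values in $[-1,1]$. Put $\psi=\psi_\infty$ on $[-K,K]$ and $\psi=1$ elsewhere. For an unknown unit vector $w\in\R^d$, the label is
\[
y=\psi(t),\qquad t=w^Tx .
\]
The function $\psi$ has $4K^2+1$ breakpoints $t_i\in[-K,K]$, and its slope changes by at most $8K$ at each of them. Expand $\psi-1$ in the functions $\sigma(t-t_i)$, and use $\sigma(t-t_i)=\sigma(t_i-t)+t-t_i$ when $t_i>0$. Writing $t=\sigma(t)-\sigma(-t)$ and $1=\sigma(1)$, and dividing the arguments by $K$, gives
\begin{align}\label{eq:rep}
\psi(t)=\sum_{i=1}^{O(d)}a_i^\circ\,\sigma(u_i^\circ t+b_i^\circ),\qquad |u_i^\circ|\le1,\quad 0\le b_i^\circ\le1,\quad \sum_i|a_i^\circ|\le d^3 .
\end{align}
In particular, one block with $O(d)$ neurons has cost zero.

Each task has a base input law, under which $x\sim\mathcal N(0,I_d)$, and a function $H$ of the input with $|H|\le1$. Let $\mu_w^0$ be the law of $(\tilde x,y)$ under the base law. The data are drawn from the law $\mu_w$ given by
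\begin{align}\label{eq:tilt}
\frac{\mathrm d\mu_w}{\mathrm d\mu_w^0}=1+\frac1d\,\sgn(t)\,\psi(t)\,H .
\end{align}
We call the second term the tilt. In both tasks it is odd under $x\mapsto-x$, so $\mu_w$ is a probability law. Expectation under $\mu_w$ is denoted by $\E_w$.

\paragraph{The radial task.} The input is $\tilde x=x$, and $H=\cos\norm x^2$.

\paragraph{The nested task of order $L$.} The input is $\tilde x=(x,s)$, where under the base law $s$ is independent of $x$ and encodes a uniform sign $H\in\{-1,1\}$. Put
\[
D=Ld,\qquad \delta=2^{-2d}(4D)^{-D-2}.
\]
For $1\le j\le D$, let $\varphi_j:[0,1]\to[0,1]$ be continuous, with $\varphi_j(0)=0$ and slope $(r/2D)^j$ on the cell $\big(\frac{r-1}{2D},\frac r{2D}\big)$ for $r=1,\dots,2D$. For $\omega\in[0,1]^d$, let $\Phi_j(\omega)=2^{-d}\sum_{i=1}^d\varphi_j(\omega_i)$. Draw $\omega^1,\dots,\omega^{L-1}$ uniformly from $[0,1]^d$, independently of each other and of $H$, and set
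\begin{align}\label{eq:nest}
s^L=2^{-d}H,\qquad s^l=\big(\omega^l,\ \Phi(\omega^l)+\delta s^{l+1}\big)\quad(l=L-1,\dots,1),\qquad s=s^1 .
\end{align}
Here $\Phi=(\Phi_1,\Phi_2,\dots)$ is truncated to the dimension of $s^{l+1}$. Each $s^l$ has at most $D$ coordinates, all in $[-1,1]$. The recursion can be inverted, so $H$ is a function of $s$.

\medskip
The following lemmas contain the properties of these constructions that the lower bounds use.

\begin{lemma}\label{lem:gauss}
Let $q$ be a square-integrable vector-valued function of $x\sim\mathcal N(0,I_d)$, and let $U$ be uniform on $[-1,1]$.
\begin{itemize}
\item[(a)] For every integer $\ell\ge0$, we have $\Av_w\norm[\big]{\E_x[(\psi(t)^\ell-\E U^\ell)\,q]}^2\le36e^{-d/8}\,\E_x\norm q^2$.
\item[(b)] If $q$ depends on at most $d/2$ linear forms of $x$, then $\norm[\big]{\E_x[q\cos\norm x^2]}\le5^{-d/8}\,\E_x\norm q$.
\end{itemize}
\end{lemma}

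\begin{lemma}\label{lem:nest}
In the nested task, fix $x$, a network of size $\phi$ with at most $L-1$ blocks, and a mask. With probability at least $1-2^{1-d}\phi$ over $\omega^1,\dots,\omega^{L-1}$, no neuron switches between active and inactive when $s^L$ in \eqref{eq:nest} is allowed to range over $[-1,1]$.
\end{lemma}

Taking $q=1$ in Lemma~\ref{lem:gauss}(a), and using that the tilt is odd, gives $\E_wy=O(e^{-d/16})$ and $\E_wy^2=\frac13+O(e^{-d/16})$. Thus, predicting zero has cost $\frac16+O(e^{-d/16})$.

\subsection{Model Fitting via Mini-Batch Gradients}\label{sec:queries}
For a network with $k$ blocks, let $g_W(\tilde x,y)$ list the loss $\frac12(\hat y-y)^2$ and its gradient with respect to $W$, for each of the $2^k$ masks. A \emph{query} specifies a network and a batch size $B$. Its answer is
\begin{align}\label{eq:query}
\frac1B\sum_{i=1}^Bg_W(\tilde x_i,y_i)+\frac{\phi^{20k}}B\,Z,
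\end{align}
where the samples are fresh and $Z$ is an independent standard Gaussian vector.

A \emph{$k$-block learner} is any randomized procedure that adaptively queries networks with at most $k$ blocks and then outputs a predictor. It knows the task but not $w$. Its \emph{budget} is an upper bound on both the total number of samples and the size of every queried network. Neither its computation between queries nor the form of its output is restricted. The definition therefore includes SGD and Adam with any initialization and schedule, restarts, changes of width, and the pruning of weights or neurons.

Some noise is unavoidable in a model this general. Without it, a query with $B=1$ reveals the sample, and the learner could simulate a deeper network. The factor $\phi^{20k}$ prevents the learner from escaping the noise by scaling up its weights. The learner can still make the noise smaller than any inverse polynomial by using a polynomially large batch.

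We record the structure of $g_W$ for later use. Let $X=1+\norm x^2$. Expanding \eqref{eq:net} writes $\hat y$ as a sum over at most $\phi^{2k+2}$ paths. Each term is a product of at most $2k+1$ weights, at most $k$ activation indicators and at most one input coordinate. The absolute values of these terms sum to at most $\phi^{4k+3}\sqrt X$, and the same holds for each partial derivative of $\hat y$. The vector $g_W$ has at most $\phi^{k+2}$ entries, and $2d\le\phi^2$. Consequently,
\begin{align}\label{eq:paths}
V:=\phi^{-20k}g_W=\sum_iy^{\ell_i}V_i(\tilde x),\qquad \ell_i\in\{0,1,2\},\qquad \sum_i\norm{V_i(\tilde x)}\le\frac X{2d},
\end{align}
where each $V_i$ is a constant vector times at most $2k$ indicators and at most two input coordinates. In the nested task, this holds for every $s$ with coordinates in $[-1,1]$. Also, since $\E_x\norm x^{2j}=d(d+2)\cdots(d+2j-2)$, Minkowski's inequality gives
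\begin{align}\label{eq:Xmom}
\E_x(X/2d)^j\le1\qquad\text{for integers }1\le j\le d/2 .
\end{align}

\section{Main Results}\label{sec:main}
\subsection{The Starting Depth Needed to Learn One Block}
Algorithm~\ref{alg} in Section~\ref{sec:algorithm} is the projected stochastic gradient method of \cite{GS} with their unbiased estimator of $C_1^l-C_0^l$. We run it with step sizes that depend on the weight matrix, including one long step. It accesses the data only through \eqref{eq:query}, and none of its settings depend on $w$.

We say that the algorithm \emph{succeeds} if its budget and number of arithmetic operations are polynomial in $d$ and, for every $w$ and every price $c\in[\varepsilon,\frac1{10}]$, the following hold with probability at least $1-\varepsilon$:
\begin{itemize}
\item[S1)] it ends with $\theta^1=1$ and all other blocks removed;
\item[S2)] the resulting one-block network has cost at most $\varepsilon$;
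\item[S3)] $|C_1^l-C_0^l|\le\varepsilon$ for every block $l\ge2$ at every iteration.
\end{itemize}
We say that a learner \emph{fails} if, for uniformly random $w$, its output has cost at least $\frac16-\frac1d$ with probability at least $1-e^{-d/40}$.

\begin{theorem}[Separation from a random initialization]\label{thm:radial}
On the radial task:
\begin{itemize}
\item[(a)] For every $L\ge2$, Algorithm~\ref{alg} succeeds when started from $L$ blocks whose weights and biases are the independent centered Gaussians of Section~\ref{sec:init}.
\item[(b)] Every one-block learner with budget $e^{d/40}$ fails.
\end{itemize}
\end{theorem}

\begin{theorem}[Hierarchy in the starting depth]\label{thm:nested}
For every $L\ge2$, on the nested task of order $L$:
\begin{itemize}
\item[(a)] Algorithm~\ref{alg} succeeds when started from the $L$ blocks of Section~\ref{sec:init}.
\item[(b)] Every $(L-1)$-block learner with budget $e^{d/40}$ fails.
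\end{itemize}
\end{theorem}

Theorem~\ref{thm:nested} shows how costly premature pruning can be. By S3, all $L-1$ discarded blocks look irrelevant from the first iteration on. Yet if even one of them is removed before training, part (b) applies, and no widening or reinitialization within the budget repairs the damage. In particular, this network has no winning ticket, in the sense of \cite{FC}, that is obtained by deleting blocks and resetting the others to their initial weights.

The dependence of the input law on $w$ is essential to this kind of separation. Suppose that the input law is known and that all possible targets $f$ are one-block networks with $L^2$ norm at most $1$. The labels enter a mean gradient only through correlations $\E[yq]$, and we may normalize $\E q^2\le1$. Starting from $\tilde q=0$, add $\pm\varepsilon f$ to $\tilde q$ whenever some possible target has $|\E[(q-\tilde q)f]|>\varepsilon$. Each addition lowers $\E(q-\tilde q)^2$ by at least $\varepsilon^2$. After at most $\varepsilon^{-2}$ additions, the one-block network $\tilde q$ has the same correlation as $q$ with every target, up to $\varepsilon$. This is the regularity argument of \cite{TTV}. It shows that, for a known input law, mean gradients of deeper networks give no further information at polynomial precision.

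\subsection{Proof of the Lower Bounds}
We prove Theorems~\ref{thm:radial}(b) and~\ref{thm:nested}(b) together. Let $\nu$ be the law under which $\tilde x$ has the base law and $y$ is independent and uniform on $[-1,1]$. This law does not depend on $w$. We show that the learner cannot distinguish $\mu_w$ from $\nu$. In Steps 1--3, fix a network that the learner may query, and let $V$ be as in \eqref{eq:paths}.

\paragraph{Step 1: The tilt barely affects the moments of $V$.}
Let $1\le j\le d/10$. By \eqref{eq:tilt},
\begin{align}\label{eq:tiltmom}
\E_wV^{\otimes j}-\E_{\mu_w^0}V^{\otimes j}=\frac1d\,\E_{\mu_w^0}\big[\sgn(t)\,y\,H\,V^{\otimes j}\big].
\end{align}
In the radial task the network has one block, so each $V_i$ depends on at most four linear forms of $x$. Each term in the expansion of $\sgn(t)\,y\,V^{\otimes j}$ therefore depends on at most $4j+1\le d/2$ forms. By Lemma~\ref{lem:gauss}(b), \eqref{eq:paths} and \eqref{eq:Xmom}, the norm of \eqref{eq:tiltmom} is at most $5^{-d/8}$.

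In the nested task, fix $x$, and hence $y$, and apply Lemma~\ref{lem:nest} to every mask. Except with probability $2^{L-d}\phi$ over $\omega^1,\dots,\omega^{L-1}$, all indicators in \eqref{eq:paths} are constant for $s^L\in[-1,1]$. On this event, $V$ is a polynomial of degree at most two in $s^L$, so
\[
\norm{V(2^{-d})-V(-2^{-d})}=2^{-d}\norm{V(1)-V(-1)}\le2^{1-d}X/2d .
\]
The average of $HV^{\otimes j}$ over the two values of $H$ then has norm at most $j2^{-d}(X/2d)^j$. On the exceptional event, its norm is at most $(X/2d)^j$. Hence the norm of \eqref{eq:tiltmom} is at most $(j+2^L\phi)2^{-d}$. Since $\phi\le e^{d/40}$, it is $O(je^{-d/16})$ in both tasks.

\paragraph{Step 2: Without the tilt, the labels look independent.}
Write $V^{\otimes j}=\sum_{\ell=0}^{2j}y^\ell q_\ell(\tilde x)$. By \eqref{eq:paths} and \eqref{eq:Xmom}, each $q_\ell$ has $L^2$ norm at most $1$ under the base law. Apply Lemma~\ref{lem:gauss}(a) to each $q_\ell$, after averaging over $s$ in the nested task. Together with Step 1, this gives
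\begin{align}\label{eq:match}
\Av_w\norm[\big]{\E_wV^{\otimes j}-\E_\nu V^{\otimes j}}=O(je^{-d/16}),\qquad1\le j\le d/10 .
\end{align}

\paragraph{Step 3: One query.}
For a measurable set $\mathcal A$, let $f(v)=\Pr(v+Z\in\mathcal A)$. Differentiating the Gaussian density gives $\nabla^jf(v)=\E[\ind_{\mathcal A}(v+Z)\,\mathrm{He}_j(Z)]$, where $\mathrm{He}_j$ is the $j$th Hermite tensor. For a symmetric tensor $G$, we have $\E\langle\mathrm{He}_j(Z),G\rangle^2=j!\norm G^2$. Thus $|\langle\nabla^jf(v),G\rangle|\le\sqrt{j!}\,\norm G$ for all $v$. With $r=\lfloor d/10\rfloor$, Taylor's theorem at $0$ yields
\[
|\E_wf(V)-\E_\nu f(V)|\le\sum_{j=1}^{r-1}\frac{\norm{\E_wV^{\otimes j}-\E_\nu V^{\otimes j}}}{\sqrt{j!}}+\frac{\E_w\norm V^r+\E_\nu\norm V^r}{\sqrt{r!}} .
\]
The right side does not depend on $\mathcal A$, and its last term is at most $3/\sqrt{r!}$. By \eqref{eq:match}, the total variation distance between the laws of $V+Z$ under $\mu_w$ and $\nu$ has average $O(e^{-d/16})$ over $w$.

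Up to a known factor, the answer \eqref{eq:query} is $\sum_{i=1}^BV(\tilde x_i,y_i)+Z$. Replacing the samples one at a time bounds the average distance between the two laws of the answer by $O(Be^{-d/16})$.

\paragraph{Step 4: The whole run.}
Run the learner with data from $\nu$. The queries of this run are independent of $w$. Couple it with the run on $\mu_w$, using an optimal coupling of the answers for as long as the two runs agree. By Step 3, the probability that they ever disagree is $O(e^{d/40}e^{-d/16})$.

Let $\hat f$ be the output of the run on $\nu$. We may assume that it is square integrable, since otherwise its cost is infinite. Under $\mu_w^0$,
\[
\E(\hat f-y)^2\ge\E y^2-(\E[y\hat f])^2/\E\hat f^2,
\]
where the last term is read as zero if $\hat f=0$. Since $\hat f$ is independent of $w$, Lemma~\ref{lem:gauss}(a) and Markov's inequality show that this term is at most $1/2d$, except with probability $72de^{-d/8}$. As $\mu_w\ge(1-\frac1d)\mu_w^0$, the cost of $\hat f$ is then at least $\frac12(1-\frac1d)(\frac13-\frac1d)\ge\frac16-\frac1d$. The two exceptional probabilities sum to less than $e^{-d/40}$. \qed

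\section{Learning Algorithm}\label{sec:algorithm}
\subsection{Choice of the Parameters}
We use the following powers of $d$:
\begin{gather*}
h=\varepsilon d^{-5},\qquad\beta=hd^{-3},\qquad m'=d\beta^{-3},\qquad\Lambda=d^2\sqrt{m'}/\varepsilon,\qquad S=\Lambda^4,\\
\alpha=S^{-3},\qquad\eta=S^{-28},\qquad T=S^{29}.
\end{gather*}
Note that $\Lambda\ge d^2/h$. Next, for a sufficiently large integer $E=E(L,A)$, put
\[
\kappa=(2d)^{-E},\qquad m=\kappa^{-6}.
\]
Finally, for a sufficiently large integer $E'=E'(L,A,E)$, take $B=d^{E'}$ and any weight decay $\lambda\in[0,d^{-E'}]$. The pruning threshold $\theta_{tol}$ is any number in $(0,\frac12)$.

We write $O_*(r)$ for a quantity of norm at most $d^{E_0}r$, where $E_0$ depends on $L$ and $A$ but \emph{not on $E$}. Thus $T=O_*(1)$, whereas a quantity that is $O_*(\kappa^{1/2})$ can be made smaller than any prescribed inverse power of $d$ by increasing $E$. How large $d$ must be may depend on $E$.

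\subsection{Initialization of the Network}\label{sec:init}
We take $z^1=(0,\tilde x)$ and give the added coordinate the index $0$, with unit vector $e_0$. We fix $W_3^l=I$, $b_2^l=0$ and the output layer
\[
\hat y=\kappa^3z_0^{L+1}-\kappa^2/\alpha .
\]
All of $W_1^l$, $b_1^l$ and $W_2^l$ are trained at every iteration.

The first block has $m$ neurons. We write $\sigma_j=\sigma(u_j^T\tilde x+b_j)$ for its $j$th neuron, $\sigma_j'$ for the corresponding indicator, and $v_j/\sqrt m$ for the $j$th column of $W_2^1$. Let $a_j=e_0^Tv_j$. Column $0$ of $W_1^1$ multiplies zero and plays no role. We refer to blocks $2,\dots,L$ as the later blocks.

\paragraph{Radial task.} Each later block has $m'$ neurons. All entries are independent and Gaussian with mean zero. In every block, the biases have variance $1$ and the entries of $W_2^l$ have variance one over the width. The entries of $W_1^1$ have variance $\beta^2$, and those of the other $W_1^l$ have variance $\kappa^2$. We set $n_0=2$.

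\paragraph{Nested task.} Blocks $1,\dots,L-1$ invert \eqref{eq:nest} one level at a time. Block $l$ receives $\delta^{l-1}s^l$ in the last coordinates of $z^l$ and subtracts $\delta^{l-1}\Phi(\omega^l)$, which leaves $\delta^ls^{l+1}$ in the last coordinates of $z^{l+1}$. For this it uses the $2Dd$ neurons
\[
\sigma\big(\delta^{l-1}\omega_i^l-\delta^{l-1}r/2D\big),\qquad1\le i\le d,\quad0\le r<2D,
\]
with outgoing weights of absolute value at most $2^{-d}$. Block $L$ has one neuron and outputs $\kappa\,\sigma(z_0^L+z^L_{\rm last})\,e_0$, where $z^L_{\rm last}$ is the last coordinate.

The remaining neurons of the first block form pairs. The two members of a pair have $u_j=0$, a common bias $b\sim\mathcal N(0,1)$, and $v_j=\pm ae_0$ with $a\sim\mathcal N(0,1)$. All these Gaussians are independent. The outputs of a pair cancel exactly at initialization. We set $n_0=1$ and identify $w$ with $(w,0)$.

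\subsection{Formulation of the Stochastic Gradient Descent Algorithm}
The matrix $W_2^1$ has step size $\alpha$, and all other trained weights have step size $\kappa^2$. There is one exception, which we call the \emph{long step}: at iteration $n_0-1$, the matrix $W_1^1$ has step size $\Lambda\kappa^{-7}$.

\begin{algorithm}[ht]
\caption{Concurrent training and layer pruning, after \cite{GS}}\label{alg}
\begin{algorithmic}[1]
\STATE Initialize the weights as in Section~\ref{sec:init} and set $\theta^l=1$ for all $l$.
\FOR{$n=0,\dots,T-1$}
\STATE Draw a mask $\Xi\sim Bernoulli(\Theta)$ and query the network with batch size $B$.
\STATE Read off the gradient $\hat g$ for the mask $\Xi$, and the losses $\hat C_1^l,\hat C_0^l$ for $\Xi$ with $\xi^l$ set to $1$ and to $0$.
\STATE Move the trained weights along $-(\hat g+\lambda W)$ with the step sizes above.
\STATE Replace each $\theta^l$ by the projection of $\theta^l-\eta(\hat C_1^l-\hat C_0^l+c)$ onto $[0,1]$.
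\STATE Permanently remove every block with $\theta^l<\theta_{tol}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The analysis below applies equally if the noise in \eqref{eq:query} is omitted. It also applies to sampling with replacement from a dataset of $N\ge d(TB)^2/\varepsilon$ points, as in \cite{GS}, since a point is then drawn twice with probability at most $\varepsilon/d$.

\section{Convergence Results}\label{sec:convergence}
In this section, ``with high probability'' means with probability $1-o(\varepsilon)$. As long as all weights are at most $1/\kappa$ in absolute value, \eqref{eq:paths} bounds the second moment of $g_W$ by a power of $d$ that does not depend on $E'$. Chebyshev's inequality and a union bound over the $T$ iterations then show that, with high probability, every update direction is within $\kappa^{10}$ of its population value for the sampled mask and $\lambda=0$. We work on this event. The estimates below keep all weights $O_*(1)$, so the condition on the weights remains satisfied.

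Under both initializations, the later blocks have widths and weights $O_*(1)$ and satisfy $\norm{W_1^l}\norm{W_2^l}=O_*(\kappa)$. This remains true if their weights move by at most $2\kappa$. Let $F(z^2)=z_0^{L+1}$ be the function computed by these blocks. For every mask and every $l\ge2$,
\begin{align}\label{eq:weak}
z^l=z^2+O_*(1+\kappa\norm{z^2}),\qquad\nabla F=e_0+O_*(\kappa),\qquad\nabla_WF=O_*(1+\norm{z^2}),
\end{align}
where $\nabla_W$ refers to the weights of the later blocks. Moreover,
\begin{align}\label{eq:forward}
z^2=z^1+\xi^1\kappa^{-3}\cdot\frac1m\sum_jv_j\sigma_j,\qquad\hat y=\kappa^3F(z^2)-\kappa^2/\alpha .
\end{align}
When $\xi^1=1$, the update of $v_j$ and the long step of $u_j$ are therefore
\begin{align}
\Delta v_j&=\alpha\,\E_w[(y-\hat y)\,\sigma_j\nabla F]+O(\kappa^7),\label{eq:dv}\\
\Delta u_j&=\Lambda\kappa^{-1}\,\E_w[(y-\hat y)\,(v_j^T\nabla F)\,\sigma_j'\,\tilde x]+O_*(\kappa^3).\label{eq:du}
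\end{align}
The term $e_0$ in $\nabla F$ is the gradient path of a one-block network, and it contributes almost nothing to \eqref{eq:du}. The direction $w$ comes from the term of order $\kappa$, which passes through the later blocks.

\subsection{The Later Blocks Align the First Block}
\begin{proposition}\label{prop:align}
In both tasks, the following hold with high probability at iteration $n_0$.
\begin{itemize}
\item[(i)] $\norm{u_j},|b_j|,\norm{v_j}\le S$ for all $j$.
\item[(ii)] For each term $i$ in \eqref{eq:rep}, at least $m/S$ indices $j$ satisfy $\norm{u_j-u_i^\circ w}+|b_j-b_i^\circ|\le4h$.
\item[(iii)] The later blocks have moved by $O_*(\kappa^2)$, all $\theta^l\ge1-2\eta$, and S3 has held so far.
\end{itemize}
\end{proposition}

We use one counting argument for both tasks. Suppose that at least $m/3$ indices $j$ carry independent pairs $(\hat u_j,b_j)\sim\mathcal N(0,\varsigma^2)\otimes\mathcal N(0,1)$ with $1\le\varsigma\le\Lambda^2$, where $b_j$ is the initial bias. Suppose also that
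\begin{align}\label{eq:aligned}
\norm{u_j(n_0)-\hat u_jw}+|b_j(n_0)-b_j|\le h\qquad\text{whenever }b_j\ge h .
\end{align}
The event that $|\hat u_j-u_i^\circ|\le h$ and $b_i^\circ+h\le b_j\le b_i^\circ+2h$ has probability $\Omega(h^2\Lambda^{-2})\ge6/S$. Since $m/S\ge d$, a Chernoff bound and a union bound over $i$ give (ii).

\begin{proof}[Proof for the nested task]
With high probability, all initial Gaussians have absolute value at most $\sqrt d$. At iteration $0$ all gates equal $1$ and the pairs cancel. Hence $z_0^L=0$ and $z^L_{\rm last}=\delta^{L-1}2^{-d}H$. Only block $L$ reads coordinate $0$, so
\[
e_0^T\nabla F=1+\kappa\ind\{H=1\}.
\]
For every mask, $\hat y=O_*(\kappa^2)$. Since the tilt is odd in $x$, the law of $s$ is the same under $\mu_w$ and $\mu_w^0$. From \eqref{eq:tilt} we obtain
\[
\E_w[yx\mid s]=2\zeta Hw,\qquad\E_w[y\mid s]=O(e^{-d/16}),\qquad\text{where }\ \zeta=\frac1{2d}\E_x[\psi(t)^2|t|].
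\]
As $\int_1^2\psi^2=\frac13$, we have $\Omega(1/d)\le\zeta\le1$. Substituting into \eqref{eq:du} gives, for every paired neuron,
\[
u_j(1)=\Lambda\zeta a_j\ind\{b_j>0\}\,w+O_*(\kappa).
\]
Its bias moves by $O_*(\kappa^8)$. Taking one member of each pair and $\hat u_j=\Lambda\zeta a_j$ establishes \eqref{eq:aligned}, and hence (ii).

The $2Dd$ unpaired neurons have exponentially small $v_j$, so their $u_j$ move by $O_*(\kappa^3)$. Every $v_j$ moves by at most $1$ by \eqref{eq:dv}. This proves (i). Statement (iii) follows from \eqref{eq:weak} and the bound on $\hat y$.
\end{proof}

\begin{proof}[Proof for the radial task]
Symbols without an iteration number denote initial values. Index all neurons of the later blocks by $i$, with incoming weights $\kappa p_i$, bias $r_i$ and outgoing weights $o_i$. We show that the first iteration writes a function of $\norm x$ into coordinate $0$, and that the later neurons then threshold this function.

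\smallskip\noindent\emph{Step 1: A radial function.}
Let $\bar\sigma_j=\E_x\sigma_j$, which is a function of $\norm{u_j}$ and $b_j$. Averaging over the initialization, define
\[
\Psi(\norm x^2)=\E_{u_j,b_j}[\bar\sigma_j\,\sigma_j(x)].
\]
The right side depends only on $\norm x$ by rotation invariance. Let $u_{j1}$ be the first coordinate of $u_j$. Differentiating and using the symmetry $u_{j1}\mapsto-u_{j1}$ gives
\[
\Psi'(\rho)=\frac1{4\sqrt\rho}\,\E\big[\bar\sigma_j\,|u_{j1}|\,\ind\{|b_j|<\sqrt\rho\,|u_{j1}|\}\big]>0 .
\]
Restrict the expectation to $|u_{j1}|\ge\beta$ and $\beta/2\le b_j\le\beta$, where $\bar\sigma_j\ge\beta/2$ by Jensen's inequality. Together with the Cauchy--Schwarz inequality, this shows that
\begin{align}\label{eq:Psi}
\Psi'=\Omega(\beta^3/\sqrt d)\quad\text{and}\quad0\le\Psi\le2\qquad\text{on }[d,d+8].
\end{align}
Below, $\Psi$ without an argument means $\Psi(\norm x^2)$.

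\smallskip\noindent\emph{Step 2: Properties of the initialization.}
With high probability, the following hold.
\begin{itemize}
\item[E1)] Every Gaussian entry is within $\sqrt d$ standard deviations of zero, and $\norm{u_j}\ge\beta$ for all $j$.
\item[E2)] Uniformly on $\norm x\le d$, we have $\frac1m\sum_jv_j\sigma_j=O_*(\kappa^3)$ and $\frac1m\sum_j\bar\sigma_j\sigma_j=\Psi+O_*(\kappa^3)$.
\item[E3)] For all $j$, the quantities $\E_w[y\sigma_j]$, $\E_w[y\sigma_j'x]$ and $\E_w\sigma_j-\bar\sigma_j$ have norm at most $e^{-d/40}$.
\item[E4)] $|r_i|>\kappa^{1/2}$ for all $i$, and the set $\mathcal X=\{x:\min_i|p_{i0}\Psi+r_i|\le\kappa^{1/2}\}$ has $\mu_w$-probability $O_*(\kappa^{1/2})$.
\end{itemize}
E1 follows from Gaussian tail bounds. For E2, let $\pi_j$ be $\bar\sigma_j$ or a coordinate of $v_j$. Symmetrization and the contraction inequality \cite[Theorem 4.12]{LT} give
\[
\E\sup_{\norm x\le d}\Big|\frac1m\sum_j\pi_j\sigma_j-\E[\pi_1\sigma_1]\Big|\le4\Big(\frac{(1+d^2)\,\E[\pi_1^2(\norm{u_1}^2+b_1^2)]}m\Big)^{1/2}=O_*(\kappa^3),
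\]
and Markov's inequality applies. In E3, the tilt contributes $O_*(5^{-d/8})$ by Lemma~\ref{lem:gauss}(b). The Gaussian parts of the first two quantities have mean norm $O_*(e^{-d/16})$ by Lemma~\ref{lem:gauss}(a), because averaging over the direction of $u_j$ is equivalent to averaging over $w$. Markov's inequality and a union bound over $j$ give E3. Finally, E4 follows from the bounded density of $r_i$, Fubini's theorem and Markov's inequality.

All integrands below are bounded by a power of $d$ times $X$, so the region $\norm x>d$ contributes exponentially little to their expectations. We state pointwise estimates for $\norm x\le d$ only.

\smallskip\noindent\emph{Step 3: Iteration $0$.}
By E2, \eqref{eq:weak} and \eqref{eq:forward}, all $z^l=O_*(1)$ and $\hat y=-\kappa^2/\alpha+O_*(\kappa^3)$. The later neuron $i$ has input $r_i+O_*(\kappa)$. By E4, its sign does not depend on $x$, so $\nabla F$ is a constant vector. Now \eqref{eq:dv} and E3 give
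\[
v_j(1)=v_j+\kappa^2\bar\sigma_je_0+O_*(\kappa^3).
\]
The pairs $(u_j,b_j)$ move by $O_*(\kappa^8)$, and the later blocks move by $O_*(\kappa^5)$. All masks have the same cost up to $O_*(\kappa^2)$, so each $\theta^l$ decreases by at most $\eta$. With high probability, all gates therefore equal $1$ at iteration $1$ as well.

\smallskip\noindent\emph{Step 4: The long step.}
At iteration $1$, E2, \eqref{eq:weak} and \eqref{eq:forward} give
\[
z^l=\kappa^{-1}\Psi e_0+O_*(1)\qquad(l\ge2).
\]
They also give $\hat y=O_*(\kappa^2)$ for every mask, which together with \eqref{eq:weak} implies (iii). The later neuron $i$ now has input $p_{i0}\Psi+r_i+O_*(\kappa)$. Multiplying the Jacobians of the later blocks, we find for $x\notin\mathcal X$ that
\[
\nabla F=e_0+\kappa J+O_*(\kappa^2),\qquad J=\sum_io_{i0}\,p_i\,\ind\{p_{i0}\Psi+r_i>0\}.
\]
On $\mathcal X$, the same formula holds with error $O_*(\kappa)$. Since $\norm{u_j}\ge\beta$, iteration $0$ has changed $\sigma_j'$ only on a set of probability $O_*(\kappa^8)$. Thus \eqref{eq:du} gives
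\begin{align}\label{eq:long}
\Delta u_j=\Lambda\kappa^{-1}a_j\E_w[y\sigma_j'x]+\Lambda\,\E_w[y\,(v_j^TJ)\,\sigma_j'x]+O_*(\kappa^{1/2}).
\end{align}
The first term is exponentially small by E3. By E1, $\norm{v_j}\le2d$ and $\norm J\le\Lambda/2$, so $\norm{\Delta u_j}\le2d^2\Lambda^2$. Also, $v_j$ moves by at most $1$ in this iteration. This proves (i).

If $b_j\ge h$, then $\sigma_j'=1$ for $\norm x\le d$, because $|u_j^Tx|\le\beta d^2<h$. The function $J$ is radial, and $\mu_w$ is invariant under orthogonal maps that fix $w$. Hence \eqref{eq:long} becomes
\[
\Delta u_j=\Lambda(v_j^T\zeta)\,w+O_*(\kappa^{1/2}),\qquad\zeta=\E_w[y\,t\,J].
\]
As $\norm{u_j}\le\beta d$, condition \eqref{eq:aligned} holds with $\hat u_j=\Lambda v_j^T\zeta$. The vector $\zeta$ is determined by the initial later blocks, so it is independent of all $(v_j,b_j)$, and $\norm\zeta\le\Lambda$. To apply the counting argument, it remains to prove $\Lambda\norm\zeta\ge1$.

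\smallskip\noindent\emph{Step 5: The signal does not cancel.}
Let $M(\rho)=\E_w[y\,t\,\ind\{\norm x^2>\rho\}]$. Since $t\psi(t)$ is odd, only the tilt contributes to $M$. With $f_d$ the density of $\chi_d^2$,
\[
M'(\rho)=-\frac1d\,f_d(\rho)\,\cos\rho\ \E_x\big[\psi(t)^2|t|\ \big|\ \norm x^2=\rho\big].
\]
For $\rho\in[d,d+8]$, we have $f_d(\rho)=\Omega(d^{-1/2})$. The conditional expectation is $\Omega(1)$, because the conditional density of $t$ is $\Omega(1)$ on $[1,2]$ and $\int_1^2\psi^2=\frac13$. Choose a subinterval of length $1$ on which $\cos\rho\ge\frac12$. There $-M'=\Omega(d^{-3/2})$, so $|M|=\Omega(d^{-3/2})$ on its first or its last quarter. Call that quarter $I$.

By \eqref{eq:Psi}, each later neuron independently satisfies $p_{i0}\in[1,2]$ and $-r_i/p_{i0}\in\Psi(I)$ with probability $\Omega(\beta^3/\sqrt d)$. Since $m'=d\beta^{-3}$, some neuron does so with high probability. As $\Psi$ is strictly increasing, its indicator in $J$ equals $\ind\{\norm x^2>\rho\}$ for some $\rho\in I$.

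Conditionally on all $(p_i,r_i)$, the coordinate $\zeta_0$ is a linear combination of the independent variables $o_{i0}\sim\mathcal N(0,1/m')$, and one coefficient is $p_{i0}M(\rho)$. Thus $\Lambda\zeta_0$ is Gaussian with standard deviation $\Omega(\Lambda d^{-3/2}/\sqrt{m'})=\Omega(\sqrt d/\varepsilon)$. It follows that $\Lambda|\zeta_0|\ge1$ with high probability.
\end{proof}

\subsection{The First Block Fits the Labels and the Later Blocks Are Pruned}
\begin{proof}[Proof of Theorems~\ref{thm:radial}(a) and~\ref{thm:nested}(a)]
Assume the conclusions of Proposition~\ref{prop:align}. In this proof, $\sigma_j$ denotes the $j$th neuron as it is at iteration $n_0$. For $a\in\R^m$, define
\[
f_a=\frac1m\sum_ja_j\sigma_j,\qquad Q(a)=\frac12\E_w(f_a-y)^2,\qquad\norm a_m^2=\frac1m\sum_ja_j^2 .
\]
We use the same normalized norm for families of vectors $v=(v_j)$.

\smallskip\noindent\emph{Step 1: A convex reference iteration.}
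Let $\mathcal J_i$ be the set of indices in Proposition~\ref{prop:align}(ii), and put
\[
a_j^\star=\sum_i\frac{m\,a_i^\circ}{|\mathcal J_i|}\,\ind\{j\in\mathcal J_i\}.
\]
By \eqref{eq:rep}, $|a_j^\star|\le d^3S$ and $|f_{a^\star}-y|\le4hd^3(1+\norm{\tilde x})$. Hence $Q(a^\star)\le\varepsilon/4$ and $\norm{a(n_0)-a^\star}_m\le S^2$.

Consider gradient descent on $Q$ in the norm $\norm\cdot_m$:
\begin{align}\label{eq:ref}
\bar a_j(n+1)=\bar a_j(n)+\alpha\,\E_w[(y-f_{\bar a(n)})\,\sigma_j],\qquad\bar a(n_0)=a(n_0).
\end{align}
By Proposition~\ref{prop:align}(i), $\E_w\sigma_j^2\le S^3=1/\alpha$. The Hessian of the convex quadratic $Q$ therefore has norm at most $1/\alpha$. Consequently, the update map in \eqref{eq:ref} is nonexpansive, $Q(\bar a(n))$ is nonincreasing, and
\[
Q(\bar a(n+1))\le Q(a^\star)+\frac{\norm{\bar a(n)-a^\star}_m^2-\norm{\bar a(n+1)-a^\star}_m^2}{2\alpha}.
\]
The initial value is at most $\frac12(S^{5/2}+1)^2$. Summing the last inequality gives
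\begin{align}\label{eq:Q}
Q(\bar a(n))\le S^5\quad(n\ge n_0),\qquad Q(\bar a(n))\le\varepsilon/2\quad(n\ge S^8).
\end{align}
Each increment in \eqref{eq:ref} is $O_*(1)$, so $\norm{\bar a(n)}_m=O_*(1)$ for $n\le T$. Put $\bar v_j(n)=v_j(n_0)+(\bar a_j(n)-a_j(n_0))e_0$.

\smallskip\noindent\emph{Step 2: The algorithm follows the reference.}
Consider the iterations before the first one at which $\xi^1=0$ is drawn. The other gates may take any values. We prove by induction that $\norm{v(n)-\bar v(n)}_m\le\kappa^{1/2}$ and that the remaining weights stay within distance $\kappa$ of their values at $n_0$.

Under these hypotheses, $z^2=O_*(\kappa^{-3}\sqrt X)$. By \eqref{eq:weak} and \eqref{eq:forward},
\begin{align}\label{eq:output}
\hat y=\xi^1f_{a(n)}+O_*(\kappa\sqrt X)\qquad\text{for every mask.}
\end{align}
Therefore \eqref{eq:dv} reads
\[
\Delta v_j=\alpha\,\E_w[(y-f_{a(n)})\,\sigma_j]\,e_0+O_*(\kappa),
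\]
uniformly in $j$. By nonexpansiveness, the errors accumulate at most linearly, so
\begin{align}\label{eq:track}
\norm{v(n+1)-\bar v(n+1)}_m\le T\cdot O_*(\kappa)=O_*(\kappa).
\end{align}
The gradient of the cost with respect to $(W_1^1,b_1^1)$ is $O_*(\kappa^3)$. With respect to the later blocks it is $O_*(1)$, by the last estimate in \eqref{eq:weak}. All these weights have step size $\kappa^2$, so they move by $T\cdot O_*(\kappa^2)=O_*(\kappa^2)$ in total. For large $E$, both induction hypotheses are preserved.

\smallskip\noindent\emph{Step 3: The gates.}
By \eqref{eq:output} and \eqref{eq:track},
\[
\hat C_1^1-\hat C_0^1=Q(\bar a(n))-\tfrac16+O_*(\kappa),\qquad\hat C_1^l-\hat C_0^l=O_*(\kappa)\quad(l\ge2).
\]
Since \eqref{eq:output} holds for every mask, we also have $C_1^l-C_0^l=O_*(\kappa)$ for $l\ge2$, which gives S3.

By \eqref{eq:Q}, $\theta^1$ decreases by at most $2S^5\eta$ per iteration before iteration $S^8$. Afterwards, $\hat C_1^1-\hat C_0^1+c\le-\frac1{20}$, so $\theta^1$ increases by at least $\eta/20$ per iteration until the projection holds it at $1$. Thus $1-\theta^1\le3S^{13}\eta$ throughout, and $\theta^1=1$ from iteration $S^{14}$ on. The probability that $\xi^1=0$ is ever drawn is at most $3S^{27}\eta=3/S=o(\varepsilon)$. With high probability, Step 2 therefore applies up to iteration $T$.

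For $l\ge2$, the parameter $\theta^l$ decreases by at least $\eta\varepsilon/2$ per iteration until block $l$ is removed. Since $T\eta\varepsilon/2>1$, all later blocks are removed, which proves S1. By \eqref{eq:Q}, \eqref{eq:output} and \eqref{eq:track}, the final cost is at most $\varepsilon/2+O_*(\kappa)\le\varepsilon$, which proves S2. The widths, the weights, the batch size and the number of iterations are all bounded by powers of $d$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}
We have shown that training a deep network and pruning its layers can be exponentially more efficient than training at the final depth. The required starting depth can be any prescribed number, although a single block represents the labels exactly. The extra blocks supply a component of the gradient that cancels in all shallower networks. Once the first block has used this component, the Bernoulli gates remove the other blocks and leave an accurate deterministic network.

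The results have several limits. The lower bounds concern the squared loss and fresh mini-batches with the noise in \eqref{eq:query}, and they do not cover noiseless SGD. The upper bounds use very wide first blocks and step sizes that depend on the matrix, including one long step. For $L\ge3$, the separation from $L-1$ blocks uses a designed initialization and exponentially small input scales. The approximation hierarchy of \cite{Saf} also relies on exponential scales, and removing them there meets barriers from circuit complexity \cite{VS}. It remains open whether the full hierarchy holds from a random initialization, and whether the mechanism found here accounts for the gains observed on image data in \cite{GS}.

\appendix
\section{Proofs of Lemmas~\ref{lem:gauss} and~\ref{lem:nest}}\label{app}
\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
(a) At a uniformly random phase, $\psi_\infty$ is uniform on $[-1,1]$. Hence $\chi=\psi_\infty^\ell-\E U^\ell$ has period $1/K$ and mean zero, and $|\chi|\le2$. Define $(Rq)(w)=\E_x[\chi(w^Tx)\,q(x)]$. The operator $RR^*$ on the sphere has the kernel
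\[
G(w,w')=\E_x[\chi(w^Tx)\,\chi(w'^Tx)],\qquad|G|\le4 .
\]
If $|w^Tw'|\le\frac12$, then conditionally on $w^Tx$, the variable $w'^Tx$ is Gaussian with variance at least $\frac34$. Expanding $\chi$ in its Fourier series gives
\[
|G(w,w')|\le4\sum_{n\ne0}e^{-\frac32\pi^2n^2K^2}\le e^{-d}.
\]
For each $w$, the remaining vectors $w'$ form two caps of total measure at most $2e^{-d/8}$. By the Schur test, the operator norm of $RR^*$ is at most $\sup_w\Av_{w'}|G(w,w')|\le9e^{-d/8}$. Thus $R$ has operator norm at most $3e^{-d/16}$, and this extends coordinatewise to vector-valued $q$.

Finally, $\psi=\psi_\infty$ outside an event of Gaussian probability at most $2e^{-d/2}$. The $L^2$ norm of $\psi(t)^\ell-\psi_\infty(t)^\ell$ is therefore at most $3e^{-d/4}$. The Cauchy--Schwarz and triangle inequalities complete the proof.

(b) Condition on the projection of $x$ onto the span of the linear forms. Then $q$ is fixed, and $\norm x^2$ is a constant plus a chi-squared variable with $n\ge d/2$ degrees of freedom. The characteristic function of this variable at $1$ has modulus $|1-2\mathrm i|^{-n/2}=5^{-n/4}\le5^{-d/8}$.
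\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:nest}]
We first consider one affine function and one level of \eqref{eq:nest}. Let $s'$ have at most $D$ coordinates. We claim that, except with probability $2^{1-d}$ over a uniform $\omega\in[0,1]^d$, the sign of
\[
b+u^T\omega+v^T(\Phi(\omega)+\delta s')
\]
is constant over all $s'$ with coordinates in $[-1,1]$. This is clear if $v=0$. Otherwise, normalize $\sum_j|v_j|=1$. It suffices to bound the probability that $|f(\omega)|\le\delta$, where $f(\omega)=b+u^T\omega+v^T\Phi(\omega)$.

On the $r$th cell, the slope of $f$ in the variable $\omega_i$ is $P_i(r/2D)$, where
\[
P_i(\rho)=u_i+2^{-d}\sum_jv_j\rho^j .
\]
This polynomial has degree at most $D$, and the absolute values of its coefficients sum to at least $2^{-d}$. Put $\vartheta=2^{-d}(4D)^{-D-1}$. For any $D+1$ of the nodes $r/2D$, each Lagrange basis polynomial has absolute coefficient sum at most $2^D(2D)^D$. If $|P_i|<\vartheta$ at $D+1$ nodes, the absolute coefficient sum of $P_i$ would be less than $(D+1)(4D)^D\vartheta\le2^{-d}$, which is impossible. Hence the slope has absolute value at least $\vartheta$ on at least half of the cells.

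The coordinates of $\omega$ are independent. Except with probability $2^{-d}$, some coordinate therefore lies in such a cell. Condition on the cells of all coordinates, choose one such coordinate, and condition on the values of the others. The chosen coordinate is uniform on an interval of length $1/2D$, so the conditional probability of $|f|\le\delta$ is at most $4D\delta/\vartheta=2^{-d}$. This proves the claim.

Now reveal $\omega^1,\omega^2,\dots$ in order. The neurons of block $1$ receive affine functions of $s^1$. By the claim, except with probability $2^{1-d}$ per neuron, their signs are constant as $s^2$ ranges over its cube. On this event $z^2$ is affine in $s^2$ on that cube, with coefficients determined by $\omega^1$. The claim then applies to the neurons of block $2$ and the independent vector $\omega^2$.

Continuing in this way, each block uses one level of \eqref{eq:nest}. There are $L-1$ levels and at most $L-1$ blocks, so in the end all signs are constant for $s^L\in[-1,1]$. A union bound over the at most $\phi$ neurons proves the lemma.
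\end{proof}

\end{document}
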